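# The Total Cost of Quantum Discrete Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum algorithm can select an $\epsilon$-optimal solution among $N$ simulated candidates with about $\sqrt N/\epsilon$ queries to an oracle that runs all candidates in superposition. When the candidates are specified by classical data, building this oracle can cost more than the speedup saves. We determine the total cost of the problem, counting every gate and assuming no quantum random access memory. Suppose that a solution takes one $b$-bit record from each of $r$ catalogs of size $n$, so that $N=n^r$. Suppose also that a simulator call costs $L$ gates and that $S$ qubits are available. For records of at least logarithmic length, and algorithms that run an adaptively chosen sequence of circuits, the optimal cost is

$$nb+\frac{L\sqrt N}{\epsilon}+\sqrt{\frac{N\,nb\,L}{\epsilon}}\Big(\frac bS\Big)^{r/4}$$

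up to logarithmic factors. With enough qubits, the full query speedup is therefore available for the additive price of reading the input. A machine that holds only a few records needs order $N/\sqrt\epsilon$ gates for a long list, even with arbitrary mid-circuit feed-forward. The lower bounds permit free classical computation and any encoding of the data. As a by-product, we obtain quantum circuits of nearly linear size for orthogonal vectors and triangle detection.

## 1. Introduction

Quantum Monte Carlo estimates a bounded mean to accuracy $\epsilon$ with $O(1/\epsilon)$ simulator calls, whereas classical sampling needs order $1/\epsilon^2$ (Brassard et al. 2002, Montanaro 2015). Hu, Hu and Zhou (2026) carry this gain over to ranking and selection (R&S). Their algorithm, SOGAS, finds an $\epsilon$-optimal solution among $N$ candidates with $\tilde O(\sqrt N/\epsilon)$ queries, against $\Theta(N/\epsilon^2)$ classical replications. Each query simulates all candidates in superposition. They list the construction of this oracle first among the obstacles to a speedup, and then assume that it is available. What does quantum simulation optimization cost when the superposition has to be paid for?

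We study this question for explicitly given candidates, such as a list of staffing plans or all pairings of a supplier with a warehouse layout. A simulator needs the design of a candidate, so its serial number must first be looked up in a table. Doing this in superposition is the task of quantum random access memory (QRAM). A circuit that performs one lookup in a generic table is nearly as large as the table (Jaques and Rattew 2023).

The noiseless case already shows the difficulty. Grover's algorithm searches a list of $N$ designs in $O(\sqrt N)$ iterations. With one lookup per iteration it uses order $N^{3/2}$ gates, more than a classical scan. For pairs from two lists of length $n$, it uses order $n^2$ gates and gains nothing.

Finding the true cost raises three challenges.

- **Data movement.** Every simulator call needs a superposition over all designs, but the algorithm can afford only a few passes over the data.
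- **Limited memory.** The data may be far larger than the quantum computer. The algorithm must then decide what to hold, and for how long.
- **Unrestricted encodings.** A circuit may compress records, mix them, or have them built into its gates. A lower bound must cover all these possibilities.

In simulation terms, query complexity counts replications. The quantity studied here, the *total cost*, also counts the work of setting them up.

### 1.1. Main Contributions

Write

$$\Gamma(S):=nb+\frac{L\sqrt N}{\epsilon}+\sqrt{\frac{N\,nb\,L}{\epsilon}}\Big(\frac bS\Big)^{r/4}.\tag{1}$$

- We develop Quantum Nested Partitions Search (QNPS). Its total cost is $\tilde O(\text{input size}+L\sqrt N/\epsilon)$, even when the data include tables of interactions between components (Theorem 1).
- We give a version that runs on $S$ qubits at cost $\tilde O(\Gamma(S))$ (Theorem 2).
- We prove a matching lower bound for every $S$, provided that $b\ge12\log_2(N/\epsilon)$ (Theorem 3). A classical controller may know the data and choose each circuit with unlimited computation.
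- We show that the bound survives arbitrary mid-circuit measurement and feed-forward when the machine holds only a few records (Theorem 4).

To our knowledge, this is the first tight tradeoff among gates, simulator calls and qubits for search over classical data. It appears to be new even without simulation noise.

### 1.2. Related Literature

Fixed-confidence R&S has a long history (Kim and Nelson 2001). At constant confidence, its worst-case sample complexity is $\Theta(N/\epsilon^2)$ (Mannor and Tsitsiklis 2004, Even-Dar et al. 2006). Given a superposition oracle, Wang et al. (2021) and Hu, Hu and Zhou (2026) obtain quadratic query speedups, and Bae (2026) obtains the exact order $\sqrt N/\epsilon$. With a separate oracle for each candidate, the rate is $N/\epsilon$ (Hu and Hu 2026). None of these query bounds charges for loading the candidates.

Harrow (2020) discusses the general problem of combining a small quantum computer with a large classical data set. Beals et al. (2013) share one table among many parallel lookups, which yields pair search with $\tilde O(n^{3/2})$ gates. Chailloux et al. (2017) use hard-wired scans of a classical list to save qubits in collision search. Cho et al. (2024) study search with a small QRAM that is reloaded at negligible cost. Their lower bound assumes that each query is supported on few elements, a restriction that our algorithms do not obey.

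The closest upper bound is Lemma 3.4 of Wood (2026), which combines parallel lookups with reflections built from copies of a state. That approach consumes about $N$ copies and leads to cost $\tilde O(Nb+L\sqrt N/\epsilon)$. We therefore do not claim the upper bound for $r=1$ with unlimited qubits as new. For $r\ge2$, our loading term is $nb$ instead of $n^rb$.

Several of our techniques have precedents. One round of amplification per recursion level comes from Høyer et al. (2003) and Aaronson and Ambainis (2005), and related recurrences appear in Childs et al. (2022). The name QNPS refers to the partitioning scheme of Shi and Ólafsson (2000). The lower bounds use the hybrid argument (Bennett et al. 1997), time slicing (Borodin and Cook 1982, Klauck et al. 2007), a binary tree over time (Pătraşcu and Demaine 2006), the replacement of memory by a maximally mixed state (Aaronson 2005), and polynomial symmetrization (Beals et al. 2001). The new step separates the records that a circuit writes with its gates from those that it recovers from memory.

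Section 2 collects preliminaries. Section 3 presents the model and the algorithm, and Section 4 analyzes them. Section 5 compares costs, and Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

This section fixes our conventions and states the quantum subroutines that we use. Nielsen and Chuang (2010) give the background.

### 2.1. Quantum Circuits

The elementary gates are the Hadamard, $\pi/8$ and CNOT gates, together with the reset of one qubit. We describe algorithms using arbitrary one- and two-qubit gates. By the Solovay–Kitaev theorem, converting them to elementary gates costs a polylogarithmic factor. Testing whether $v$ qubits hold a given string takes $O(v)$ gates.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We also use two classical inequalities for a polynomial $f$ of degree at most $k$:

$$\text{(Bernstein)}\quad |f'(1)|\le k\max_{|z|=1}|f(z)|,\qquad\quad \text{(Markov)}\quad |f'(0)|\le 2k^2\max_{0\le p\le1}|f(p)|.$$

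### 2.2. Amplitude Amplification and Estimation

Let $\mathcal A$ be a unitary circuit with a distinguished *flag* qubit, and let $q$ be the probability that the flag of $\mathcal A|0\rangle$ equals 1. Its *Grover iterate* changes the sign of flagged states and then applies $\mathcal A(2|0\rangle\langle0|-I)\mathcal A^\dagger$.

**Lemma 1 (Brassard et al. 2002).**

*(a) One Grover iterate multiplies the flagged component of $\mathcal A|0\rangle$ by $3-4q$.*

*(b) The state $\mathcal A|0\rangle$ is a combination of at most two orthogonal eigenvectors of the iterate. On either one, phase estimation with $O(1/\eta)$ controlled iterates and $O(\log(1/\eta))$ extra qubits leaves the eigenvector unchanged. With probability at least $8/\pi^2$, it gives an estimate of $q$ with error less than $\eta$. The estimate is the squared sine of a measured angle.*

## 3. Quantum Discrete Simulation Optimization with Explicit Candidates

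We first formulate the problem, then define the oracle and the cost, and finally present the algorithm.

### 3.1. Discrete Simulation Optimization

Fix a constant $r\ge1$. For $j=1,\dots,r$, *catalog* $j$ lists $n\ge4$ records $c_{j,1},\dots,c_{j,n}\in\{0,1\}^b$. The solution set is $\mathcal X=[n]^r$, of size $N=n^r$. The *design* of a solution $x$ is

$$c(x)=(c_{1,x_1},\dots,c_{r,x_r}).$$

The case $r=1$ is ordinary R&S on a list.

Given a design $z$, the simulator draws $\xi$ from a distribution $p_z$ and returns a binary fraction $Y(z,\xi)\in[0,1]$. The objective is $y(x)=\mathbb E[Y(c(x),\xi)]$. We assume $0<\epsilon\le1/4$ throughout.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-PAC* if, for every simulator, its output $\hat x$ satisfies $y(\hat x)\ge\max_xy(x)-\epsilon$ with probability at least $1-\delta$.

Theorem 1 also covers *interaction tables*. In that setting, each nonempty subset of the $r$ coordinates may index a table, and $c(x)$ is the concatenation of the entries selected by $x$. Shipping times between suppliers and warehouses are an example.

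### 3.2. Quantum Simulation Oracle and Total Cost

We use the oracle of Hu, Hu and Zhou (2026), with the design itself in the solution register. This is the form obtained by compiling the simulator's source code.

**Definition 2.** The *quantum simulation oracle* is a unitary $\mathcal Q=\sum_z|z\rangle\langle z|\otimes\mathcal Q_z$ with

$$\mathcal Q_z|0\rangle|0\rangle=\sum_\xi\sqrt{p_z(\xi)}\,|\xi\rangle|Y(z,\xi)\rangle .$$

A *call* is a controlled application of $\mathcal Q$ or $\mathcal Q^\dagger$ to a fixed set of $w$ qubits. These comprise the design, noise, output and control registers, and any workspace. A call costs $L\ge w$, and an elementary gate costs 1.

**Definition 3.** A *run* is a circuit on at most $S$ qubits that starts in $|0\rangle$ and ends by measuring all qubits. An *$S$-qubit algorithm* is a randomized classical controller that chooses each run from the catalogs and the earlier outcomes. A *feed-forward algorithm* may also measure a qubit at any time, at cost 1, and choose each operation from all earlier outcomes. The *total cost* is the largest possible sum of the costs of the operations performed.

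Put $\Lambda=\log(NL/(\epsilon\delta))$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\Lambda$, and all constants may depend on $r$.

**Remark 1.** Classical computation and classical memory are free, which strengthens the lower bounds. Our algorithms use the controller only to write down circuits and bisect an interval. Idle qubits are limited through $S$ but are not charged, and a gate may act on any pair of qubits. The lower bounds also apply to expected cost when $\delta\le1/4$, by stopping an algorithm at twelve times its expected cost.

### 3.3. Nested Partitions Search

By repeating records, we may assume that $n$ is a power of nine. This increases $N$ and the input size by a constant factor. The simulator enters the algorithm only through a threshold test.

**Lemma 2 (Threshold Test).** *For $\theta\in[0,1]$ and $\alpha\in(0,1/2)$, there is a circuit that uses the design $c(x)$ only as a control and raises its flag with a probability $p_x$ satisfying*

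$$p_x\ge1-\alpha\ \text{ if } y(x)\ge\theta+\epsilon/4,\qquad p_x\le\alpha\ \text{ if } y(x)\le\theta-\epsilon/4 .$$

*When $\log(1/\alpha)=O(\Lambda)$, it has cost $\tilde O(L/\epsilon)$ and uses $O(w+\Lambda^2)$ qubits.*

We damp the test by keeping its flag only with probability $\lambda$, using one rotated qubit. Set $u_x=\lambda p_x$ and $U=\sum_{x\in\mathcal X}u_x$.

Our circuits have *input* registers, which act only as controls, and a *workspace* that starts at zero. For given classical inputs, call a circuit an *$h$-sampler* for a region $\mathcal R\subseteq\mathcal X$ if every flagged outcome names a solution in $\mathcal R$, and each $x\in\mathcal R$ is flagged with probability

$$\pi_x\in[(1-2hU)u_x,\ u_x].\tag{2}$$

The damped test is a 0-sampler for a single solution. There is no factor $1/|\mathcal R|$ in (2): a sampler finds each solution about as often as a test devoted to that solution would.

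**Lemma 3 (Merging Samplers).** *Let the workspace have $v$ qubits.*

*(a) Grover merge. Suppose that $\mathcal A$, on input digit $a\in[9]$, is an $h$-sampler for $\mathcal R_a$, and that these regions are disjoint. Their union has an $(h+1)$-sampler that uses $\mathcal A^{\pm1}$ three times, with $O(v)$ further gates and $O(1)$ further qubits.*

*(b) Serial merge. Suppose that $\mathcal A_1,\dots,\mathcal A_J$ are $h$-samplers for disjoint regions and share one workspace. The union has an $(h+1)$-sampler that uses each controlled $\mathcal A_j$ and $\mathcal A_j^\dagger$ once, with $O(J(v+\log J))$ further gates and $O(\log 2J)$ further qubits.*

Algorithm 1 bisects the performance scale, as SOGAS does. It uses a $D$-sampler for $\mathcal X$, where $D=1+\log_9N$. Its other parameters are

$$T=\Big\lceil\log_2\frac2\epsilon\Big\rceil,\quad E=\lceil\log_2(4DN)\rceil,\quad R=\Big\lceil16D\ln\frac{2T}\delta\Big\rceil,\quad\alpha=\frac{\delta}{4NT(E+1)R}.$$

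> **Algorithm 1. Quantum Nested Partitions Search (QNPS)**
>
> 1. Set $\theta_-=0$ and $\theta_+=1$, and choose any $\hat x$.
> 2. Repeat $T$ times:
>    - Set $\theta=(\theta_-+\theta_+)/2$.
>    - For each $\lambda\in\{1,2^{-1},\dots,2^{-E}\}$, run the sampler $R$ times.
>    - If a run flags a solution, store it in $\hat x$ and set $\theta_-=\theta$. Otherwise set $\theta_+=\theta$.
> 3. Return $\hat x$.

Algorithm 2 builds the sampler. It writes the coordinates of $x$ in base nine and fixes the digits one at a time, cycling through the coordinates. Each region keeps its own copy of the data it needs, in superposition. The top of the recursion handles much data but runs rarely. The bottom runs often but handles little data.

> **Algorithm 2. Nested**$(\mathcal R)$, with the tables restricted to $\mathcal R$ as input
>
> 1. If $\mathcal R=\{x\}$, copy $c(x)$ to the design register and apply the damped test.
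> 2. Otherwise let $a$ be the next digit, and let $\mathcal A$ be the following circuit. From each table that depends on this digit, copy the ninth part selected by $a$ into fresh qubits. Then apply Nested to the subregion.
> 3. Apply the Grover merge of $\mathcal A$.

If the catalogs do not fit in memory, we cut each one into *blocks* of $m$ records. We also cut catalog 1 into *groups* of $g$ records. Here $m\le g\le n$ are powers of nine. A *hard-wired lookup* goes through a list of blocks and writes each one into memory, controlled on the address being equal to its number.

> **Algorithm 3. SmallMemory**$(m,g)$, built from the inside out
>
> 1. Use Nested as a sampler for a product of $r$ blocks held in memory.
> 2. For each group of catalog 1, precede step 1 by a hard-wired lookup of one block of that group. Apply Grover merges over its $g/m$ blocks.
> 3. Apply a serial merge over the $n/g$ groups.
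> 4. Precede step 3 by hard-wired lookups of one block from each of catalogs $2,\dots,r$. Apply Grover merges over the $(n/m)^{r-1}$ choices.

## 4. Correctness and Cost Analysis

We establish the guarantees of QNPS and then show that they cannot be improved.

### 4.1. Upper Bounds

Both samplers pass each solution through at most $D$ merges. The next lemma therefore covers both.

**Lemma 4 (Correctness of Algorithm 1).** *With a $D$-sampler for $\mathcal X$, Algorithm 1 is $(\epsilon,\delta)$-PAC. It runs the sampler $\tilde O(1)$ times.*

**Theorem 1 (The Input Size Is Additive).** *Suppose that the catalogs and interaction tables contain $B$ bits in total. Algorithms 1 and 2 are $(\epsilon,\delta)$-PAC, use $O(B+w+\Lambda^2)$ qubits, and have total cost*

$$\tilde O\Big(B+\frac{L\sqrt N}{\epsilon}\Big).$$

A deterministic predicate is a special case of a simulator. Take $r=2$ with an orthogonality test, or $r=3$ with three copies of an adjacency matrix, and check the returned solution. This gives the following consequence.

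**Corollary 1.** *Without QRAM and with bounded error, an orthogonal pair among $n$ vectors in $\{0,1\}^b$ can be detected with $\tilde O(nb)$ gates. A triangle in an $n$-vertex graph can be detected with $\tilde O(n^2)$ gates.*

With limited memory, large groups save simulator calls but make lookups expensive. Balancing the two produces the last term of (1).

**Theorem 2 (Cost with $S$ Qubits).** *There is a constant $C$ such that, for every $S\ge C(w+\Lambda^2)$, Algorithms 1 and 3 with suitable $m$ and $g$ form an $(\epsilon,\delta)$-PAC $S$-qubit algorithm of total cost $\tilde O(\Gamma(S))$.*

### 4.2. Lower Bounds

The hard simulators are Bernoulli, with $Y=\xi\in\{0,1\}$. The null oracle $\mathcal Q^0$ rotates the noise qubit by $\pi/4$ and copies it to the output, so every design has mean $1/2$. The oracle $\mathcal Q^x$ *raises* solution $x$: at the design $c(x)$ it adds $\frac12\arcsin(4\epsilon)$ to the angle, which gives mean $1/2+2\epsilon$. If the records in each catalog are distinct, $x$ is then the only $\epsilon$-optimal solution.

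Let $P_x$ project the design register onto $c(x)$. Then

$$\mathcal Q^x-\mathcal Q^0=(\mathcal Q^x-\mathcal Q^0)P_x,\qquad\|\mathcal Q^x-\mathcal Q^0\|\le4\epsilon .$$

The same holds for inverse and controlled calls.

A *fragment* is a sequence of $G\ge1$ operations on $s\ge w$ qubits, of which $\ell$ are calls, with $1\le\ell\le N/\epsilon$. We model a reset as a swap with a fresh environment qubit. The fragment is then an isometry $V^0$ under $\mathcal Q^0$ and an isometry $V^x$ under $\mathcal Q^x$.

For a unit vector $\psi$, possibly entangled with the environment, put $e_x=\|(V^x-V^0)\psi\|$. Let $V_a$ be the null evolution up to call $a$. Replacing the calls one at a time gives the hybrid bounds

$$e_x\le4\epsilon\sum_{a=1}^{\ell}\|P_xV_a\psi\|,\qquad\sum_xe_x^2\le16\epsilon^2\ell^2 .\tag{3}$$

The second bound uses Cauchy–Schwarz and the orthogonality of the $P_x$.

These bounds ignore where the designs come from. Intuitively, $G$ gates can spell out about $G/b$ records. The $s$ qubits can hold about $s/b$ more, possibly different ones in each branch of a superposition. To make this precise, we need to count events that do not commute.

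**Lemma 5 (Sums of Projectors).** *Let $k\ge2$. Suppose that at most $n$ orthogonal projectors satisfy $\|\Pi_{i_1}\cdots\Pi_{i_k}\|\le(2n)^{-k}$ whenever $i_1<\dots<i_k$. Then $\|\sum_i\Pi_i\|\le2k$.*

**Lemma 6 (Solutions within Reach of a Fragment).** *Let $b\ge12\log_2(N/\epsilon)$. For at least 99% of all choices of catalogs, the records in each catalog are distinct and the following holds. Every fragment has an exceptional set $A\subseteq\mathcal X$ such that, for all unit vectors $\psi$,*

$$|A|\le\frac{20\,r\,n^{r-1}G\log_2s}{b},\qquad\sum_{x\notin A}e_x^2\le10\min\Big\{n,\frac{10s}b\Big\}^{r}.$$

The last bound does not grow with the number of calls. Unless new records are loaded, further simulation soon stops being useful. The lemma holds for all fragments at once, so it also applies to circuits designed after the catalogs are known.

We apply it on every time scale of a run. Let $d_x$ be the distance between the final states of the run under $\mathcal Q^x$ and $\mathcal Q^0$.

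**Lemma 7 (Progress in One Run).** *For the catalogs of Lemma 6, a run of cost $K\le LN/\epsilon$ on at most $S$ qubits satisfies*

$$\frac1N\sum_xd_x^2=O\Big(\frac{K\log^{3/2}(NL/\epsilon)}{\Gamma(S)}\Big).$$

**Theorem 3 (Optimality of QNPS).** *Let $b\ge12\log_2(N/\epsilon)$. For at least 99% of all choices of catalogs and every $S\ge w$, each $(\epsilon,1/3)$-PAC $S$-qubit algorithm has total cost*

$$\Omega\big(\Gamma(S)/\log^{3/2}(NL/\epsilon)\big).$$

*In the range of Theorem 2, the optimal total cost is therefore $\tilde\Theta(\Gamma(S))$.*

With feed-forward, the gates applied in a time interval depend on measurement outcomes, and so does the exceptional set. A separate argument handles this, with a weaker dependence on $S$.

**Theorem 4 (Arbitrary Feed-Forward).** *Let $S\ge w$ and $b\ge12\lceil4S/b\rceil^r\log_2(N/\epsilon)$. For at least 99% of all choices of catalogs, each $(\epsilon,1/3)$-PAC feed-forward algorithm on $S$ qubits has total cost*

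$$\tilde\Omega\Big(\frac{L\sqrt N}\epsilon+\sqrt{\frac{N\,nb\,L}{\epsilon}}\Big(\frac bS\Big)^{r}\Big).$$

*If $S=\tilde O(b)$, this is $\tilde\Omega(\Gamma(S))$.*

## 5. Cost Comparisons

The table lists total costs without logarithmic factors. The entries are analytical bounds, and we report no numerical experiments. The fourth row assumes $w=\tilde O(b)$.

| Method | One list ($N=n$) | Pairs ($N=n^2$) |
|---|---|---|
| Classical sampling | $nL/\epsilon^2$ | $n^2L/\epsilon^2$ |
| Separate quantum estimates | $nL/\epsilon$ | $n^2L/\epsilon$ |
| SOGAS, one lookup per iteration | $n^{3/2}b+L\sqrt n/\epsilon$ | $n^2b+nL/\epsilon$ |
| QNPS, $S=\tilde O(b)$ | $n\sqrt{bL/\epsilon}+L\sqrt n/\epsilon$ | $n^{3/2}\sqrt{bL/\epsilon}+nL/\epsilon$ |
| QNPS, enough qubits | $nb+L\sqrt n/\epsilon$ | $nL/\epsilon$ |

Formula (1) says exactly when query complexity predicts total cost. Up to logarithmic factors, the cost $L\sqrt N/\epsilon$ is attainable by an $S$-qubit algorithm if and only if

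$$nb\le\frac{L\sqrt N}{\epsilon}\qquad\text{and}\qquad S\ge b\Big(\frac{nb\,\epsilon}L\Big)^{2/r}.$$

On a small machine, a list of length $N\ge L/(b\epsilon)$ costs $\sqrt{bL/\epsilon}$ per candidate. The square-root dependence on $N$ is lost. Grover search instead improves the dependence on accuracy, to the fourth root of the classical $\epsilon^{-2}$.

For pairs with $L=O(b)$ and constant $\epsilon$, the optimal cost $K$ satisfies $K^2S=\tilde\Theta((nb)^3)$ until the whole input fits in memory.

## 6. Conclusion

We have determined, up to logarithmic factors, the total cost of fixed-confidence quantum R&S over explicit catalogs. The quadratic query speedup does not need QRAM. It does need qubits in which to cache the data, and (1) gives the exact rate at which qubits replace gates.

Several questions remain. With feed-forward, our bounds match only for small memories, and we do not claim that the exponent $r/4$ persists for large ones. It would also be useful to find gap-dependent versions of (1), and to treat simulators that resample their noise from a large shared data set.

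## Appendix: Electronic Companion

### A. Proof of Lemma 2

After one call, append a uniformly random binary fraction of the same precision as $Y$. Set a qubit to 1 if this fraction is less than $Y$. This takes $O(w)$ gates and qubits, and the qubit equals 1 with probability $y(x)$.

Apply Lemma 1(b) with $\eta=\epsilon/4$. Repeat it $O(\log(1/\alpha))$ times on the same simulator register, with a fresh phase register each time. Conditional on the eigenvector, the estimates are independent, and each is accurate with probability at least $8/\pi^2$.

Raise the flag if most of the estimates are at least $\theta$. Each comparison is an interval test on a phase register. Hoeffding's inequality gives the error bound, and the cost and qubit counts follow from the construction. ∎

### B. Proof of Lemma 3

It suffices to show that each merge multiplies every $\pi_x$ by a factor in $[1-2U,1]$. Such a factor lowers $\pi_x$ by at most $2Uu_x$, which gives (2) with $h+1$.

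**(a)** Put the digit in uniform superposition and apply $\mathcal A$. The flag probability is $q=\frac19\sum_x\pi_x\le\min\{1,U/9\}$. By Lemma 1(a), after one Grover iterate $x$ is flagged with probability

$$\frac{\pi_x}9(3-4q)^2=\pi_x\Big(1-\frac{4q}3\Big)^2 .$$

The last factor lies in $[1-8q/3,1]\subseteq[1-2U,1]$.

**(b)** Let $q_j$ be the flag probability of $\mathcal A_j$. Add a counter that starts at 0. For $j=1,\dots,J$, perform four steps:

1. If the counter equals $2j-2$, apply $\mathcal A_j$.
2. If the workspace flag is 0, exchange the counter values $2j-2$ and $2j-1$.
3. If the counter equals $2j-1$, apply $\mathcal A_j^\dagger$.
4. If the workspace is zero, exchange the counter values $2j-1$ and $2j$.

We claim that before round $j$ the counter is at most $2j-2$, and that the component with counter $2j-2$ is $\prod_{i<j}(1-q_i)|0\rangle$. This follows by induction, because $\mathcal A_j^\dagger$ maps the unflagged part of $\mathcal A_j|0\rangle$ to a vector whose coefficient on $|0\rangle$ is $1-q_j$.

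The flagged part in round $j$ keeps the counter value $2j-2$ and is never touched again. Raise a new flag if the final counter is even and less than $2J$. The counter then identifies the region. The probability of a solution in region $j$ has been multiplied by $\prod_{i<j}(1-q_i)^2$. This lies in $[1-2U,1]$ because $\sum_iq_i\le U$. ∎

### C. Proof of Lemma 4

Fix a threshold $\theta$, and suppose that some solution has $y(x)\ge\theta+\epsilon/4$. Then $\sum_xp_x\in[1/2,N]$, so one of the values of $\lambda$ gives $1/(8D)<U\le1/(4D)$. By (2), each run with this $\lambda$ is flagged with probability at least $U/2>1/(16D)$. All $R$ such runs fail with probability at most $\delta/(2T)$.

Also by (2), any one run flags a solution with $y(x)\le\theta-\epsilon/4$ with probability at most $N\alpha$. Over the whole algorithm, the two kinds of error have probability at most $\delta/2+\delta/4$. We allot the remaining $\delta/4$ to the conversion into elementary gates.

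If no error occurs, every round preserves

$$y(\hat x)\ge\theta_--\epsilon/4,\qquad\max_xy(x)\le\theta_++\epsilon/4 .$$

At the end $\theta_+-\theta_-\le\epsilon/2$, so $\hat x$ is $\epsilon$-optimal. The number of runs is $T(E+1)R=\tilde O(1)$. ∎

### D. Proof of Theorem 1

Correctness follows from Lemmas 3 and 4. Writing the tables into the input registers takes $O(B)$ gates.

Let $B_i$ be the size of the restricted tables after $i$ digits have been fixed. Successive copies of a table shrink by a factor of nine. The workspace at depth $i$ therefore has $O(B_i+w+\Lambda^2)$ qubits, which proves the qubit bound.

The circuit at depth $i$, or its inverse, is used $3^i$ times. Apart from recursive calls, each use takes $O(B_i+w+\Lambda^2)$ gates for copying and reflecting.

Put $\tau=i/\log_9N$, so that $3^i=N^{\tau/2}$. Because the digits are fixed cyclically, each coordinate has at most $9n^{1-\tau}$ values left. A table with $e$ entries thus has at most $9^re^{1-\tau}$ entries left. Moreover,

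$$N^{\tau/2}e^{1-\tau}\le\max\{\sqrt N,e\}.$$

The entry lengths of the tables add up to at most $w\le L$. Hence $3^iB_i\le9^r(B+L\sqrt N)$.

Summing over the $\log_9N$ depths and adding the $\sqrt N$ threshold tests gives $\tilde O(B+L\sqrt N/\epsilon)$. ∎

### E. Proof of Theorem 2

Algorithm 3 uses $O(mb+w+\Lambda^2)$ qubits. Choose the largest power of nine $m\le n$ for which this fits within $S$. If $m=n$, take $g=n$ and apply Theorem 1. Otherwise $m=\Theta(S/b)$.

By Appendix D, step 1 costs $\tilde O(mb+m^{r/2}L/\epsilon)$. A hard-wired lookup among $g$ records costs $\tilde O(gb)$. By Lemma 3, steps 1 to 3 together cost

$$\tilde O\Big(\frac ng\sqrt{\frac gm}\,\Big(gb+\frac{m^{r/2}L}\epsilon\Big)\Big).$$

This expression is at least $nb$, so it absorbs the lookups in step 4. The merges in step 4 multiply it by $(n/m)^{(r-1)/2}$. The sampler therefore costs

$$\tilde O\Big(n^{(r+1)/2}\Big[\frac{b\sqrt g}{m^{r/2}}+\frac L{\epsilon\sqrt g}\Big]\Big).\tag{4}$$

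The two terms are equal at $g^*=m^{r/2}L/(b\epsilon)$.

**Case 1: $m\le g^*\le n$.** Round $g^*$ to a power of nine. Then (4) is, up to logarithms, the third term of (1).

**Case 2: $g^*>n$.** Take $g=n$. The second term of (4) dominates and equals $L\sqrt N/\epsilon$.

**Case 3: $g^*<m$.** This forces $r=1$, since $L\ge b$. Take $g=m$. The first term dominates and equals $nb$.

Lemma 4 completes the proof. ∎

### F. Proof of Lemma 5

For an index set $\mathcal I$, let $\Pi_{\mathcal I}$ be the product of its projectors in increasing order. Define

$$F(z)=\prod_i\big(I+(z-1)\Pi_i\big),\qquad\tilde F(z)=\sum_{|\mathcal I|<k}(z-1)^{|\mathcal I|}\Pi_{\mathcal I}.$$

Grouping the terms of the product by their first $k$ indices gives

$$F(z)-\tilde F(z)=\sum_{|\mathcal I|=k}(z-1)^k\,\Pi_{\mathcal I}\prod_{i>\max\mathcal I}\big(I+(z-1)\Pi_i\big).$$

For $|z|=1$, each factor $I+(z-1)\Pi_i$ is unitary. The difference therefore has norm at most $n^k2^k(2n)^{-k}=1$, and $\|\tilde F(z)\|\le2$.

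Apply Bernstein's inequality to $\langle\phi,\tilde F(z)\phi'\rangle$ for unit vectors $\phi,\phi'$. This gives $\|\tilde F'(1)\|\le2k$. Finally, $\tilde F'(1)=\sum_i\Pi_i$. ∎

### G. Proof of Lemma 6

Draw all records independently and uniformly. Fix a fragment. Its null evolution does not depend on the records.

**Step 1: Projectors for records.** Let $P_{j,u}$ project field $j$ of the design register onto $u\in\{0,1\}^b$. Define positive operators on the $s$ input qubits by

$$M_j(u)=\sum_{a=1}^\ell V_a^\dagger P_{j,u}V_a,\qquad\text{so that}\qquad\sum_uM_j(u)=\ell I .$$

Let $\Pi_j(u)$ be the spectral projector of $M_j(u)$ for eigenvalues above $\zeta=1/(r^2N\ell)$. Since $\Pi_j(u)\preceq M_j(u)/\zeta$, a uniform $u$ satisfies

$$\mathbb E\,\Pi_j(u)\preceq\mu I,\qquad\mu=r^2N\ell^22^{-b}.$$

We have $r^2n^3\le N^3$ and $\ell\le N/\epsilon$. The assumption on $b$ then gives

$$4n^3\mu\le(N/\epsilon)^62^{-b}\le2^{-b/2}.$$

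**Step 2: Exceptional records.** Let $k=\lceil4s/b\rceil\le5s/b$. Call a tuple $i_1<\dots<i_k$ *heavy* for catalog $j$ if

$$\|\Pi_j(c_{j,i_1})\cdots\Pi_j(c_{j,i_k})\|>(2n)^{-k}.$$

For any fixed matrix $X$, we have $\mathbb E\|\Pi_j(u)X\|_F^2\le\mu\|X\|_F^2$. The product above therefore has expected squared Frobenius norm at most $2^s\mu^k$. By Markov's inequality, the probabilities of being heavy, summed over all tuples, total at most

$$n^k(2n)^{2k}2^s\mu^k\le2^{s-kb/2}\le2^{-kb/4}.$$

Disjoint tuples are heavy independently. Hence $J$ disjoint heavy tuples exist with probability at most $2^{-Jkb/4}$. Let $A_j$ be the union of a maximal family of disjoint heavy tuples. It follows that

$$\mathbb P\big(|A_j|\ge20G\log_2s/b\big)\le s^{-5G}.$$

There are at most $(2s^2)^G$ fragments with parameters $s$ and $G$. A union bound over catalogs and fragments gives a failure probability of at most

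$$r\sum_{s>rb}\ \sum_{G\ge1}(2s^{-3})^G\le2/b^2 .$$

Some catalog has a repeated record with probability at most $rn^22^{-b}$. Since $b\ge48$ and $2^b\ge(N/\epsilon)^{12}$, these two probabilities total less than $0.01$. Assume that neither failure occurs.

Let $A$ consist of the solutions with $x_j\in A_j$ for some $j$. It has the claimed size. No heavy tuple avoids $A_j$, so Lemma 5 gives

$$\Big\|\sum_{i\notin A_j}\Pi_j(c_{j,i})\Big\|\le\kappa:=\min\{n,10s/b\}.\tag{5}$$

**Step 3: The remaining solutions.** Fix $x$, and write $\Delta=V^x-V^0$ and $\Pi_j=\Pi_j(c_{j,x_j})$. Since $P_x\preceq P_{j,c_{j,x_j}}$, the first bound in (3) gives, for every vector $\phi$,

$$\|\Delta\phi\|^2\le16\epsilon^2\ell\,\langle\phi,M_j(c_{j,x_j})\phi\rangle .$$

Thus $\|\Delta(I-\Pi_j)\|\le\sqrt{\ell\zeta}=1/(r\sqrt N)$. Inserting $\Pi_1,\dots,\Pi_r$ in turn and using $\|\Delta\|\le2$, we obtain

$$e_x\le2\|\Pi_r\cdots\Pi_1\psi\|+N^{-1/2}.$$

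Square this inequality and sum over $x\notin A$. Apply (5) first to $x_r$, then to $x_{r-1}$, and so on. The result is at most $8\kappa^r+2\le10\kappa^r$. ∎

### H. Proof of Lemma 7

Let the run make $t$ calls. We may assume $1\le t\le K/L$. After deleting unused qubits, it has $s\le\min\{S,2K\}$ qubits. Define $\kappa$ as in (5).

Attach each gate to the next call. Gates after the last call do not affect $d_x$ and can be dropped. Halve the sequence of calls recursively to obtain a binary tree of *windows* with $H=O(\log 2t)$ levels.

Each window $W$ is a fragment. Let $A_W$ be its exceptional set, and let $e_{x,W}$ be the value of $e_x$ at the null state entering $W$. Write $A_*$ for the exceptional set of the root. If $W$ contains $\ell_W$ calls, then Lemma 6 and (3) give

$$\sum_{x\notin A_W}e_{x,W}^2\le\min\{10\kappa^r,\,16\epsilon^2\ell_W^2\}\le13\,\epsilon\,\ell_W\,\kappa^{r/2}.\tag{6}$$

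For a window with one call, the final bound holds even when the sum runs over all $x$, by (3).

**Step 1: The first two terms of (1).** We have $d_x\le2$ and $\kappa^r\le20n^{r-1}K/b$. Applying Lemma 6 and (3) to the root gives

$$\sum_xd_x^2\le4|A_*|+10\kappa^r=O\Big(\frac{NK\log s}{nb}\Big),\tag{7}$$

$$\sum_xd_x^2\le\min\{4N,16\epsilon^2t^2\}\le\frac{8NK}{L\sqrt N/\epsilon}.\tag{8}$$

**Step 2: Solutions in $A_*$.** For each $x\in A_*$, descend from the root. Split a window $W$ whenever $x\in A_W$ and $W$ has more than one call. The resulting windows form a partition $\mathcal P_x$ of the calls. Replacing the oracle one window at a time gives

$$d_x\le\sum_{W\in\mathcal P_x}e_{x,W}.$$

Every member of $\mathcal P_x$ is the root or a child of a window whose exceptional set contains $x$. Windows on the same level are disjoint. The number of pairs $(x,W)$ with $W\in\mathcal P_x$ is therefore

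$$O\Big(\sum_W|A_W|\Big)=O\big(Hn^{r-1}K\log s/b\big).$$

By (6), the sum of $e_{x,W}^2$ over these pairs is at most $13H\epsilon t\kappa^{r/2}$. Cauchy–Schwarz now gives

$$\sum_{x\in A_*}d_x^2\le2\sum_{x\in A_*}d_x=O\Big(H\sqrt{\log s}\,\sqrt{n^{r-1}(K/b)\,\epsilon t\,\kappa^{r/2}}\Big).\tag{9}$$

**Step 3: Solutions outside $A_*$.** By (6) at the root, their contribution is at most both $10\kappa^r$ and $13\epsilon t\kappa^{r/2}$. It is therefore at most the geometric mean of these two numbers. Since $\kappa^r\le20n^{r-1}K/b$, it also obeys the bound in (9).

Substituting $t\le K/L$ and $\kappa\le10S/b$ yields

$$\sum_xd_x^2=O\Big(H\sqrt{\log s}\;NK\sqrt{\frac{\epsilon}{N\,nb\,L}}\Big(\frac Sb\Big)^{r/4}\Big).$$

Together with (7) and (8), this proves the lemma. ∎

### I. Proof of Theorem 3

Let $K$ be the total cost. Since $\Gamma(S)\le3LN/\epsilon$, we may assume $K\le LN/\epsilon$. Fix the controller's random bits so that its success probability, averaged over the oracles $\mathcal Q^x$, is at least $2/3$. Write $\mathbb P_x$ and $\mathbb P_0$ for the laws under $\mathcal Q^x$ and $\mathcal Q^0$.

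For a sequence of outcomes, let $Z_x$ be the sum of $d_x^2$ over the runs performed. By Lemma 7, every sequence satisfies

$$\frac1N\sum_xZ_x\le\beta,\qquad\text{where }\ \beta=O\Big(\frac{K\log^{3/2}(NL/\epsilon)}{\Gamma(S)}\Big).$$

Fix $x$. Stop the algorithm just before any run that would take the accumulated sum of $d_x^2$ above $\gamma=1/16$.

The Bhattacharyya coefficient $\sum_o\sqrt{\mathbb P_0(o)\mathbb P_x(o)}$ of the outcomes of one run is at least the absolute inner product of the two final states. It is thus at least $1-d_x^2/2$. For a remaining allowance $\gamma'\ge d_x^2$,

$$\Big(1-\frac{d_x^2}2\Big)\Big(1-\frac{\gamma'-d_x^2}2\Big)\ge1-\frac{\gamma'}2 .$$

Backward induction over the runs shows that the stopped transcripts have coefficient at least $1-\gamma/2$. Their total variation distance is therefore at most $\sqrt\gamma=1/4$. It follows that

$$\mathbb P_x(\hat x=x)\le\mathbb P_0(Z_x>\gamma)+\mathbb P_0(\hat x=x)+\tfrac14 .$$

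Averaging over $x$ gives $2/3\le16\beta+1/N+1/4$. Since $N\ge4$, we conclude that $\beta\ge1/96$. ∎

### J. Proof of Theorem 4

Put $k=\lceil4S/b\rceil$ and $k_*=k^r$. The hypothesis says that

$$(N/\epsilon)^{3k_*}\le2^{b/4}.\tag{10}$$

We may assume that the total cost satisfies $K\le LN/(2\epsilon)$. Fix the controller's random bits as in Appendix I. Replace each reset by a measurement and a conditional bit flip.

The algorithm is now a tree that branches at measurements. A state is a direct sum of unnormalized $S$-qubit vectors, one for each branch. Pad every branch to the same number $t\le2K/L$ of calls, with $t$ a power of two. Each branch has $O(K)$ operations.

A *schedule* specifies, at each call node of the tree, a set $\mathcal B$ of solutions to be raised. We write $\mathcal Q^{\mathcal B}$ for the resulting oracle. Under any schedule the evolution is an isometry, and the hybrid bounds (3) remain valid.

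**Step 1: Few records are exposed.** A *word* is a sequence of gates, measurement projectors and at most $N/\epsilon$ calls. A *pattern* is a list of fewer than $k_*$ triples $(x^q,a_q,z_q)$. Here the $x^q$ are distinct solutions, $a_1<a_2<\cdots$ are call numbers, and $z_q\ge a_q$ is a call number.

A word, a pattern and a later call $a$ determine a matrix $M$. It is the product of the operations preceding call $a$, with the following rule:

- Call $a_q$ is replaced by $\mathcal Q^{x^q}-\mathcal Q^0$, in the appropriate controlled or inverse form.
- Any other call $a'$ raises the solutions $x^q$ with $a_q<a'\le z_q$.

Say that the record $c_{j,i}$ is *exposed* at call $a$ if some pattern whose solutions do not use this record gives

$$\|P_{j,c_{j,i}}M\|_F^2>2^{-b/2}\|M\|_F^2 .\tag{11}$$

Exposure depends only on the catalogs and the part of the word before the call.

Draw the records uniformly, and fix a word with $G$ operations. By (10), there are at most $2^{b/4}$ choices of a record, a call and a pattern. Consider $J$ such choices with distinct records, none of which is used in any of the $J$ patterns. Conditional on all other records, the $J$ matrices are fixed, and each admits fewer than $2^{b/2}$ strings satisfying (11). Hence $J$ exposures of this kind exist with probability at most $2^{-Jb/4}$.

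Take $J=\lceil20G\log_2S/b\rceil$. There are at most $(2S^2)^G$ words with $G$ operations. As in Appendix G, at least 99% of all choices of catalogs have distinct records and no such family of exposures for any word. Fix such catalogs.

Choose one witnessing pattern for each exposed record. Join the record to the exposed records used by its pattern, of which there are fewer than $rk_*$. By Turán's theorem, this graph has an independent set containing at least a fraction $1/(2rk_*)$ of its vertices. That set has at most $J-1$ members. Therefore

$$\text{a word with }G\text{ operations exposes at most }40\,rk_*G\log_2S/b\text{ records.}\tag{12}$$

**Step 2: Progress in a window.** The *windows* are the dyadic intervals of call numbers, and they form $H=1+\log_2t$ levels. On each branch, a window determines a word that begins just after the preceding call. A solution is *hidden* at a call of the window if none of its records has been exposed at or before that call in this word.

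Fix a starting node of a window with $\ell$ calls, and a unit initial state. For $\mathcal B\subseteq\mathcal X$, let $F(\mathcal B)$ be the final state of the window when each call raises the hidden members of $\mathcal B$. We claim that

$$\sum_x\|F(\{x\})-F(\emptyset)\|^2\le\min\{8k_*^2,\,16\epsilon^2\ell^2\}\le12\,\epsilon\,\ell\,k_* .\tag{13}$$

Only the bound $8k_*^2$ needs proof. Expand the calls in time order. At a call with hidden set $\mathcal H$, let $\mathcal E\subseteq\mathcal B$ be the solutions *inserted* so far, and use

$$\mathcal Q^{\mathcal B\cap\mathcal H}=\mathcal Q^{\mathcal E\cap\mathcal H}+\sum_{x\in(\mathcal B\cap\mathcal H)\setminus\mathcal E}(\mathcal Q^x-\mathcal Q^0).$$

Choosing a term of the sum inserts $x$. Stop expanding after $k_*$ insertions. Index each resulting term by its inserted solutions and their call numbers.

A term with fewer than $k_*$ insertions is a fixed vector times the indicator that its solutions belong to $\mathcal B$. These terms add up to a polynomial $\tilde F(\mathcal B)$ of degree less than $k_*$ in the membership indicators.

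Now regard a term with $k_*$ insertions as an operator on the initial state. Follow its squared Frobenius norm, summed over branches. This starts at $2^S$, is preserved between insertions, and does not increase at an insertion. Just before an insertion, the operator on each branch is zero or a matrix $M$ from Step 1, with $z_q$ the last call so far at which $x^q$ was hidden.

If the inserted solution uses a new record, that record is not exposed. By (11), the squared norm then shrinks by a factor of at least $2^{b/2}$. At least $k$ insertions use a new record, because $q$ such insertions supply records for at most $q^r$ solutions. The term therefore has norm at most $2^{S/2-kb/4}\le2^{-S/2}$.

By (10), there are at most $2^{b/4}$ such terms. Hence $\|F(\mathcal B)-\tilde F(\mathcal B)\|\le1$. Moreover, $F(\mathcal B)=\tilde F(\mathcal B)$ when $|\mathcal B|\le1$.

Include each solution in $\mathcal B$ independently with probability $p$, and set

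$$f(p)=\mathbb E\,\mathrm{Re}\langle F(\emptyset),\tilde F(\mathcal B)\rangle .$$

This polynomial has degree less than $k_*$ and is bounded by 2 on $[0,1]$. Since every $F(\mathcal B)$ is a unit vector,

$$f'(0)=-\frac12\sum_x\|F(\{x\})-F(\emptyset)\|^2 .$$

Markov's polynomial inequality gives $|f'(0)|\le4k_*^2$, which proves (13).

**Step 3: Cutting a branch into pieces.** Fix $x$ and a branch. Let $a$ be the first call not yet covered, and let $W(a)$ be the longest window starting at $a$. The next *piece* consists of the calls of $W(a)$ at which $x$ is hidden. If there are none, it consists of call $a$ alone. The piece containing a call is determined by the outcomes before that call.

Call a piece *complete* if $x$ is hidden throughout its window. A complete piece is followed by a strictly longer window, so at most $H$ complete pieces occur in a row. Every other piece has its own window in which a record of $x$ is exposed. Each record belongs to $n^{r-1}$ solutions. By (12), the numbers $\rho_x$ of pieces satisfy, on every branch,

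$$\frac1N\sum_x\rho_x\le\bar\rho,\qquad\text{where }\ \bar\rho=\tilde O\Big(1+\frac{k_*K}{nb}\Big).$$

**Step 4: Combining the pieces.** Set $\rho=\lceil12\bar\rho\rceil$. Let $\chi^x_a$ be the final state when $x$ is raised on those of its first $\rho$ pieces that start at call $a$ or later. Then $\chi^x_{t+1}$ is the null state $\psi^0$.

The difference $\chi^x_a-\chi^x_{a+1}$ vanishes on a branch unless one of the first $\rho$ pieces starts at $a$. Applying Cauchy–Schwarz on each branch gives

$$\|\chi^x_1-\psi^0\|^2\le\rho\sum_a\|\chi^x_a-\chi^x_{a+1}\|^2 .$$

The two schedules in each difference are null before the piece and identical after it. A common isometry after the piece does not change the norm of the difference. Nodes at which $x$ is hidden at the start of $W(a)$ therefore contribute at most the term for $x$ in (13), averaged over the starting nodes of $W(a)$ under the null oracle. The remaining nodes have one-call pieces, and their contributions add up to at most $16\epsilon^2$ over all $x$. Summing over $a$ gives

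$$\sum_x\|\chi^x_1-\psi^0\|^2\le\rho\,(12H\epsilon tk_*+16\epsilon^2t).\tag{14}$$

On branches with $\rho_x\le\rho$, the state $\chi^x_1$ equals the true state under $\mathcal Q^x$. Hence

$$\mathbb P_x(\hat x=x)\le\mathbb P_0(\rho_x>\rho)+\mathbb P_0(\hat x=x)+\|\chi^x_1-\psi^0\| .$$

On average over $x$, the left side is at least $2/3$, and the first two terms on the right are at most $1/12$ and $1/4$. The left side of (14) is thus at least $N/9$. Consequently

$$N\le\tilde O\Big(\Big(1+\frac{k_*K}{nb}\Big)\frac{\epsilon k_*K}L\Big).$$

Since $NL/\epsilon\ge nb$, this implies $K=\tilde\Omega\big(\sqrt{N\,nb\,L/\epsilon}\,/k_*\big)$, where $k_*=O((S/b)^r)$.

Finally, let $d_x$ be the distance between the true final states. Then $\mathbb P_x(\hat x=x)\le\mathbb P_0(\hat x=x)+d_x$, so $\sum_xd_x^2=\Omega(N)$. Applying (3) to the whole computation gives $t=\Omega(\sqrt N/\epsilon)$, which is the remaining term. ∎
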